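# A sharp threshold for Gibbs sampling and an exponential advantage of deterministic search in Bayesian variable selection with Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deterministic search is often recommended for Bayesian variable selection because stochastic search converges slowly. We compare the two under Zellner's g-prior and the hierarchical uniform model prior. The predictors are independent Gaussian, $p=n^{\kappa+o(1)}$ with $\kappa>1$, $g$ is a power of $n$, the sparsity $s$ is of order $n/\log n$, and the signal-to-noise ratio is fixed. Suppose that $s$ equal effects explain a fraction $\rho$ of the variance and that the posterior mode is close to the true model. If $n\rho$ exceeds $s\{2\log(p/s)+\log g\}$ by a fixed factor, the Gibbs sampler started at the null model approaches the mode in a bounded number of sweeps. If $n\rho$ falls short by a fixed factor, it needs exponential time. We find the exact exponent of its escape time and show that the bottleneck persists at every temperature. In contrast, the HD-DVS algorithm of Lee and Goh, run with tolerance $1/n$, approaches the mode in polynomial time once $n\rho$ exceeds $2s\log(p/s)$ by a fixed factor. If also $g\ge n$ and $\rho$ is close enough to one, it returns the exact mode. We prove these results for general continuous profiles of effect sizes under a nondegeneracy condition.

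**Keywords** Forward selection · Gibbs sampler · Highest probability model (HPM) · Phase transition · Tempering

## 1 Introduction

When there are many potential predictors, the posterior distribution over regression models cannot be enumerated, and the highest probability model (HPM) must be found by search. The usual choice is stochastic search (George and McCulloch 1993; Hans et al. 2007). Lee and Goh (2023) propose a deterministic alternative, called hybrid deterministic–deterministic variable selection (HD-DVS). It descends greedily to a local mode and then performs a *global optimality check*, in which it keeps adding predictors even though the posterior probability falls. Their experiments favor HD-DVS over Gibbs sampling. Their theory rests on selection consistency and on the screening theorem of Wang (2009), and it does not compare the two methods.

Much is known about when stochastic search succeeds. Yang et al. (2016) and Zhou et al. (2022) prove rapid mixing under g-priors with strong sparsity penalties when $n$ exceeds a large multiple of $s\log p$. Yang et al. (2016) also show by example that posterior concentration alone does not imply rapid mixing. Kumar et al. (2025, 2026) sample spike-and-slab posteriors after a preliminary sparse recovery step. Closest to our work, Gamarnik and Zadik (2017) and Chen et al. (2024) locate the order of the sample size needed by local search and by low-temperature Markov chains, with lower bounds for binary coefficients of known sparsity. To our knowledge, the exact threshold under a default prior has remained unknown, as has the question whether HD-DVS can work below it.

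In this paper, we answer both questions for independent Gaussian predictors, with $p$ polynomially larger than $n$, $s$ of order $n/\log n$, and a fixed signal-to-noise ratio. The Gibbs sampler, started at the null model, makes progress only while the next active predictors pay the posterior's price of $2\log(p/s)+\log g$ each. If they stop doing so before the mode is reached, it is trapped for an exponential time, whose exponent we compute. The global optimality check needs them only to beat the inactive predictors, which costs $2\log(p/s)$. Between these two levels, deterministic search is exponentially faster. For $g=n$, the ratio of the levels grows without bound as $\kappa\downarrow1$. When $g\ge n$ and the smallest effect is large enough, HD-DVS returns the exact HPM. This includes $g=n$, where the HPM is not the true model and consistency arguments cannot apply.

Several ingredients are due to others. The level $2\log(p/s)$ is known for thresholding and message passing algorithms (Reeves et al. 2019; Bandeira et al. 2022). The ratio of the next squared effect to the remaining variance governs successive decoding (Fletcher et al. 2012; Joseph and Barron 2014). Our bottleneck arguments follow Jerrum (1992), and counting local optima by their expectation goes back to Tanaka and Edwards (1980).

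Section 2 gives the setting. Section 3 states the three theorems. Section 4 establishes the uniform estimates on which they rest. Section 5 works out the case of equal effects, and Sect. 6 discusses limitations. The theorems are proved in the Appendices.

## 2 Bayesian formulation and the population landscape

Let $\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\epsilon$ with $\boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I_n)$. The candidate models are $\mathcal G=\{\gamma\subset\{1,\dots,p\}:|\gamma|\le K\}$. We use the g-prior (Zellner 1986), the prior $1/\sigma^2$ for the variance, and the model prior proportional to $\binom p{|\gamma|}^{-1}$ (Scott and Berger 2010). Write $R(\gamma)$ for the residual sum of squares. The posterior is $\pi(\gamma)\propto e^{-D(\gamma)/2}$, where $D(\gamma)=L(\gamma)+\operatorname{pen}(|\gamma|)$ and

$$
L(\gamma)=n\log\frac{R(\gamma)+\|\mathbf y\|^2/g}{n},\qquad \operatorname{pen}(k)=k\log(1+g)+2\log\binom pk .
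$$

For $g=n$, this is the criterion of Lee and Goh (2023) up to an additive constant. Its minimizer is $\gamma_{\rm HPM}$.

Put $\ell=\log n$. We make the following assumptions as $n\to\infty$.

**(A1)** The entries of $\mathbf X$ are independent $N(0,1)$ and independent of $\boldsymbol\epsilon$. For constants $\kappa>1$, $a>0$ and $r>0$,
$$p=n^{\kappa+o(1)},\qquad g=n^{a+o(1)},\qquad n/(s\ell)\to r,\qquad 2s\le K=o(n).$$

**(A2)** After a relabeling unknown to the algorithms, $\boldsymbol\beta$ is supported on $S=\{1,\dots,s\}$. There is a continuous nonincreasing function $b\ge0$ on $[0,1]$ with $\max_{j\le s}|s\beta_j^2-b(j/s)|\to0$. The variance $\sigma^2>0$ is fixed, and we normalize $\sigma^2+\int_0^1b=1$.

Predictors in $S$ are *active*, and the others are *null*. Define
$$\lambda_0=2(\kappa-1),\qquad \lambda=\lambda_0+a,$$
so that $\lambda_0\ell\sim2\log(p/s)$ and $\lambda\ell\sim2\log(p/s)+\log g$. Uniformly in $k\le K$, the price of one more predictor is

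$$
\Lambda_k=\operatorname{pen}(k+1)-\operatorname{pen}(k)=\{\lambda+o(1)\}\ell+2\log\frac{s}{k+1}. \tag{1}
$$

Hence $\Lambda_k\ge\{\lambda-o(1)\}\ell$ for all such $k$, and $\Lambda_k\sim\lambda\ell$ for $k\ge s/(3\ell)$. Also, $\operatorname{pen}(k)=\{\lambda+o(1)\}\ell k+O(s)$.

Let $S_x=\{1,\dots,\lfloor xs\rfloor\}$ and $V(\gamma)=\sigma^2+\sum_{j\in S\setminus\gamma}\beta_j^2$. For $x\in[0,1]$, set

$$
v(x)=\sigma^2+\int_x^1b,\qquad h(x)=\frac{b(x)}{v(x)},\qquad \Phi(x)=\log v(x)+\frac{\lambda x}{r}.
$$

We will see that $D(S_x)=n\Phi(x)+o(n)$. Since $\Phi'=\lambda/r-h$, the function $\Phi$ decreases up to the point
$$x_1=\min\big(\{x:rh(x)\le\lambda\}\cup\{1\}\big).$$

**(A3)** The function $\Phi$ has a unique minimizer $x^*$, and $x^*>0$. If $x_1<1$, then $\Phi>\Phi(x_1)$ on some interval $(x_1,x_1+\delta)$.

It follows that $x_1\le x^*$. Moreover, $rh(x^*)\ge\lambda$, so $b$ is positive on $[0,x^*]$.

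We write "whp" for "with probability tending to one" and $\triangle$ for symmetric difference. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. When a bound holds whp for every fixed accuracy, we let the accuracy tend to zero slowly and use $o(\cdot)$ notation.

## 3 Stochastic versus deterministic search

### 3.1 The threshold for stochastic search

At each step, the Gibbs sampler picks a predictor uniformly at random and redraws its inclusion indicator from the full conditional. A *sweep* consists of $p$ steps. In our first theorem, probability refers to both the data and the sampler.

**Theorem 1** *Assume (A1)–(A3), and let $\gamma^{(t)}$ be the Gibbs sampler started at $\emptyset$.*

*a. For every $\varepsilon>0$, there is an integer $T$ such that $|\gamma^{(Tp)}\triangle S_{x_1}|\le\varepsilon s$ whp. If $x_1=x^*$, then also $|\gamma^{(Tp)}\triangle\gamma_{\rm HPM}|\le2\varepsilon s$ whp.*

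*b. Suppose that $x_1<x^*$. Let $x_2$ be the smallest $x>x_1$ with $\Phi(x)=\Phi(x_1)$, and let $T_{\rm esc}$ be the first $t$ with $V(\gamma^{(t)})\le v(x_2)$. Then, in probability,*

$$
\frac{\log T_{\rm esc}}{n}\to\frac H2,\qquad H=\max_{x_1\le x\le x_2}\Phi(x)-\Phi(x_1)>0 .
$$

*Whp, every model visited before $T_{\rm esc}$ omits at least $cs$ predictors of $\gamma_{\rm HPM}$ and has posterior probability at most $e^{-cn}$.*

The proof is given in Appendix A. The obstruction in part b is not specific to Gibbs updates. Fix a sequence $d_n=o(s)$, and call a chain *local* if each step changes at most $d_n$ predictors. Such a chain may use informed proposals or block updates, and it need not be reversible. For $\theta\ge0$, let $\pi_\theta\propto e^{-\theta D/2}$ on $\mathcal G$.

**Theorem 2** *Assume (A1)–(A3). Let $x\in(x_1,x^*)$ satisfy $\Phi(x)>\Phi(x_1)$, and put $U=\{\gamma\in\mathcal G:V(\gamma)>v(x)\}$. There is $c>0$ such that, whp over the data, the following statements hold for all $\theta\ge0$ and all local chains that leave $\pi_\theta$ invariant.*

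*a. Started from $\pi_\theta(\cdot\mid U)$, the chain leaves $U$ within $e^{cn}$ steps with probability at most $e^{-cn}$. The same holds for simulated tempering, and for parallel tempering with polynomially many replicas, when they use local updates and start from their invariant law conditioned on all models lying in $U$.*

*b. If $\theta\ge1$ and $\Phi(x)>0$, the chain started at $\emptyset$ leaves $U$ within $t$ steps with probability at most $t\exp[-\theta n\{\Phi(x)-o(1)\}/2]$.*

The proof is given in Appendix B.

### 3.2 Global optimality of HD-DVS

We give HD-DVS a tolerance $\tau$ in order to bound its running time. Apart from ties, $\tau=0$ gives the algorithm of Lee and Goh (2023).

**Algorithm 1** HD-DVS with tolerance $\tau$, started at $\hat\gamma=\emptyset$

1. *Local search.* Apply the best single addition or deletion to $\hat\gamma$ within $\mathcal G$, for as long as this lowers $D$ by more than $\tau$.
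2. *Global optimality check.* Starting from $\tilde\gamma=\hat\gamma$, repeatedly apply the best single addition. As soon as $D(\tilde\gamma)<D(\hat\gamma)-\tau$, set $\hat\gamma\leftarrow\tilde\gamma$ and go to Step 1. If size $K$ is reached without such an improvement, return $\hat\gamma$.

**Theorem 3** *Assume (A1)–(A3) and*

$$
r\min_{0\le x\le x^*}h(x)>\lambda_0. \tag{2}
$$

*a. For $\tau\in[0,1]$, the output satisfies $D(\hat\gamma)=D(\gamma_{\rm HPM})+o(n)$ and $|\hat\gamma\triangle\gamma_{\rm HPM}|=o(s)$ whp. If $\tau>0$, the algorithm evaluates $D$ at $O(np/\tau)$ models whp.*

*b. Suppose also that $x^*=1$, $g\ge n$, $\tau\le1/n$, and*

$$
r\,b(1)/\sigma^2>(\sqrt\lambda+\sqrt2)^2. \tag{3}
$$

*Then $\hat\gamma=\gamma_{\rm HPM}$ whp.*

The proof is given in Appendix C. It also shows that Step 1 alone cannot cross the barrier after $x_1$. The advantage over Gibbs sampling therefore comes from the global optimality check.

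## 4 Uniform control of the posterior landscape

Throughout this section, we assume (A1)–(A3). Let $f(\gamma)=|\gamma\setminus S|$. Define the *gain* of predictor $j$, and its effect on the residual sum of squares, by
$$G_j(\gamma)=L(\gamma\setminus\{j\})-L(\gamma\cup\{j\}),\qquad R_j(\gamma)=R(\gamma\setminus\{j\})-R(\gamma\cup\{j\}).$$
Note that $0\le G_j\le\tilde G_j$, where $\tilde G_j=n\log\{R(\gamma\setminus\{j\})/R(\gamma\cup\{j\})\}$.

Fix $\gamma$ and condition on $(\mathbf y,\mathbf X_\gamma)$. By rotational invariance, the $\tilde G_j$ of the null predictors outside $\gamma$ are independent copies of $Y_m=n\log(1+Z^2/\chi_m^2)$. Here $m=n-|\gamma|-1$, and $Z\sim N(0,1)$ is independent of $\chi_m^2$. The density of $Y_m$ is

$$
\frac{e^{-mt/(2n)}(1-e^{-t/n})^{-1/2}}{n\,\mathrm B(m/2,1/2)},\qquad t>0. \tag{4}
$$

In particular, $Ee^{\theta Y_m/2}\le C_\theta$ for fixed $\theta<1$ and $m=n-o(n)$.

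### 4.1 Values of the criterion

**Lemma 1** *Fix $\eta\in(0,1]$ and $\theta\in(0,1)$. The following statements hold whp.*

*a. Whenever $f(\gamma)\le\eta s$, the matrix $\mathbf M=[\mathbf X_{S\cup\gamma},\boldsymbol\epsilon/\sigma]$ satisfies $\|\mathbf M^{\rm T}\mathbf M/n-\mathbf I\|\le C\sqrt\eta$, with $C$ independent of $\eta$. Also, $L(A)=n\log V(A)+o(n)$ uniformly in $A\subset S$.*

*b. Uniformly in $A\subset S$ and $k\le K$,*
$$\sum_{F\subset S^c,\ |F|=k}e^{\theta\{L(A)-L(A\cup F)\}/2}\le e^{o(n)}\binom{p-s}{k}.$$

**Proof of Lemma 1** With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+t$ of $\sqrt n$ (Davidson and Szarek 2001). A union bound over $e^{C\eta n}$ sets of null predictors gives the first claim. The second follows because $R(A)=\min_{\boldsymbol\omega}\|\mathbf X_{S\setminus A}\boldsymbol\beta_{S\setminus A}+\boldsymbol\epsilon-\mathbf X_A\boldsymbol\omega\|^2$ and $g\to\infty$.

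For part b, add the predictors of $F$ one at a time. By (4), each summand has mean at most $C_\theta^K=e^{o(n)}$. Apply Markov's inequality and a union bound over the $2^s(K+1)$ pairs $(A,k)$. □

We have $\log\binom{p-s}k=\{\lambda_0/2+o(1)\}\ell k+O(s)$. Keeping one term in part b and letting $\theta\uparrow1$ gives, uniformly,

$$
0\le L(A)-L(A\cup F)\le\{\lambda_0+o(1)\}\ell|F|+o(n). \tag{5}
$$

**Lemma 2** *The following statements hold whp.*

*a. For fixed $\varepsilon>0$, $D(\gamma)\le n\{\Phi(x)+C\varepsilon\}$ whenever $|\gamma\triangle S_x|\le\varepsilon s$. Moreover, $\min D=n\Phi(x^*)+o(n)$, and $D(\gamma)\le\min D+o(n)$ implies $|\gamma\triangle S_{x^*}|=o(s)$.*

*b. Fix $\theta_1\in(\lambda_0/\lambda,1)$ and a closed interval $I\subset[0,x^*]$, possibly a single point. Let $W$ be a set of models whose values $V(\gamma)$ are within $o(1)$ of $v(I)$. Uniformly in $\theta\ge\theta_1$,*
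$$\sum_{\gamma\in W}e^{-\theta D(\gamma)/2}\le\exp\Big[-\frac{\theta n}2\big\{\min_I\Phi-o(1)\big\}\Big].$$

**Proof of Lemma 2** The upper bound in part a follows from $L(\gamma)\le L(\gamma\cap S)$. By (1) and (5),
$$D(\gamma)\ge n\log V(\gamma)+\lambda\ell|\gamma\cap S|+\{a-o(1)\}\ell f(\gamma)-o(n).$$
Since $V(\gamma)\ge v(|\gamma\cap S|/s)-o(1)$, this identifies $\min D$. It also forces a nearly optimal model to have $f(\gamma)=o(s)$, $|\gamma\cap S|/s\to x^*$, and $V(\gamma)\to v(x^*)$.

If $x^*=1$, part a follows. If $x^*<1$, then $b(x)<b(x^*)$ for all $x>x^*$. Otherwise $\Phi$ would be strictly concave just to the right of its stationary minimizer. Thus $\gamma$ contains only $o(s)$ predictors outside $S_{x^*}$, and part a follows again.

For part b, Lemma 1b and (1) give
$$\sum_Fe^{-\theta_1\{D(A\cup F)-D(A)\}/2}\le e^{o(n)}\ex\!\big(p\,n^{-\theta_1\lambda/2+o(1)}\big)=e^{o(n)},$$
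because $\theta_1\lambda>\lambda_0$. If $V(A)=v(x)+o(1)$ with $x\le x^*$, then $|A|\ge xs-o(s)$, so $D(A)\ge n\Phi(x)-o(n)$. Summing over at most $2^s$ sets $A$ proves the claim at $\theta_1$. For larger $\theta$, use $\sum w^\theta\le(\sum w^{\theta_1})^{\theta/\theta_1}$. □

### 4.2 Gains of single predictors

Fix $\lambda_1\in(\lambda_0,\lambda)$. Constants below may depend on it.

**Lemma 3** *a. For every $\delta>0$, there is $\eta>0$ such that the following holds whp for all $\gamma$ with $f(\gamma)\le\eta s$. We have $|R(\gamma)/n-V(\gamma)|\le\delta$, and all but $\delta s$ indices $j\in S$ satisfy*
$$\Big|\frac{sR_j(\gamma)}n-b(j/s)\Big|\le\delta,\qquad\Big|\frac{G_j(\gamma)}\ell-\frac{r\,b(j/s)}{V(\gamma)}\Big|\le\delta .$$

*b. There is $\bar\eta>0$ such that, for each fixed $\eta>0$, whp every $\gamma$ with $\eta s\le f(\gamma)\le\bar\eta s$ contains a null predictor with $G_j(\gamma)\le\lambda_1\ell$.*

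*c. Whp, every $\gamma$ with $|\gamma|\le2s$ satisfies $\sum_{j\notin S\cup\gamma}\min\{1,e^{(G_j(\gamma)-\lambda_1\ell)/2}\}\le Cn$.*

**Proof of Lemma 3** Let $\hat{\boldsymbol\beta}$ be the least squares estimate under $\gamma$, padded with zeros. The residual is $\mathbf e=\mathbf M\boldsymbol\omega$, where $\boldsymbol\omega=((\boldsymbol\beta-\hat{\boldsymbol\beta})_{S\cup\gamma},\sigma)$. For small $\eta$, Lemma 1a gives $\|\boldsymbol\omega\|\le C$ and $\|\mathbf M^{\rm T}\mathbf e/n-\boldsymbol\omega\|\le C\sqrt\eta$. Since $\mathbf X_\gamma^{\rm T}\mathbf e=\mathbf 0$,
$$\sum_{j\in\gamma}(\hat\beta_j-\beta_j)^2+\sum_{j\in S\setminus\gamma}(\mathbf x_j^{\rm T}\mathbf e/n-\beta_j)^2\le C\eta .$$
Up to a factor $1+O(\sqrt\eta)$, $R_j/n$ equals $\hat\beta_j^2$ for $j\in\gamma$ and $(\mathbf x_j^{\rm T}\mathbf e/n)^2$ for $j\in S\setminus\gamma$. Hence $R/n=V+O(\sqrt\eta)$ and $\sum_{j\in S}|R_j/n-\beta_j^2|\le C\sqrt\eta$. Markov's inequality and an expansion of the logarithm in $G_j$ give part a.

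For part b, write $\gamma=A\cup F$ with $A=\gamma\cap S$, and put $J=L(A)-L(\gamma)$. Lemma 1a gives
$$R(A)-R(\gamma)\ge(1-C\sqrt{\bar\eta})\,n\|\hat{\boldsymbol\beta}_F\|^2,\qquad R_j\le(1+C\sqrt{\bar\eta})\,n\hat\beta_j^2\quad(j\in F).$$
Therefore $\sum_{j\in F}G_j\le(1+C\sqrt{\bar\eta})\,n(e^{J/n}-1)$. By (5), this is at most $\lambda_1\ell|F|$ when $\bar\eta$ is small.

For part c, choose $\theta<1$ with $\theta\lambda_1>\lambda_0$. Given $(\mathbf y,\mathbf X_\gamma)$, the summands are independent and lie in $[0,1]$. Since $\min(1,t)\le t^\theta$, their total mean is at most $C_\theta\,p\,n^{-\theta\lambda_1/2}\le n$. The sum thus exceeds $Cn$ with probability at most $e^{(e-1-C)n}$. There are only $e^{O(n)}$ models to consider. □

### 4.3 Accumulation of null predictors

A *move* is a single addition or deletion. The addition of a null predictor is *strong* if its gain is at least $\lambda_1\ell$, and *weak* otherwise. The next lemma holds for all paths simultaneously, so it applies to data-dependent searches.

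**Lemma 4** *For all $T,\eta>0$, there is $\eta_0>0$ such that the following holds whp. Every path of at most $Ts$ moves that starts with $f\le\eta_0s$ and makes at most $\eta_0s$ weak additions has $f\le\eta s$ throughout.*

**Proof of Lemma 4** We first treat short paths. Fix a small $\zeta>0$, and consider a path $\gamma_0,\dots,\gamma_m$ with $m\le\zeta s$ and $f(\gamma_0)\le\zeta s$. We claim that whp, on every such path, at most $C_0\zeta^2s$ null predictors outside $\gamma_0$ have a strong first addition. Here $C_0$ does not depend on $\zeta$.

Let $\mathbf u$ and $\mathbf u_t$ be the unit residuals of $A=\gamma_0\cap S$ and $\gamma_t$. By (5), the quantities $R(A)$, $R(\gamma_t)$ and $R(A\cup\gamma_t)$ are at least $cn$ and differ by $O(\zeta n)$. Pythagoras' theorem then gives $\|\mathbf u_t-\mathbf u\|^2\le C_1\zeta$. By Lemma 1a, a strong addition of $j$ to $\gamma_t$ requires $|\mathbf x_j^{\rm T}\mathbf u_t|\ge(\sqrt{\lambda_0}+2c_1)\sqrt\ell$, with $c_1>0$ independent of $\zeta$. Hence

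$$
|\mathbf x_j^{\rm T}\mathbf u|\ge(\sqrt{\lambda_0}+c_1)\sqrt\ell\qquad\text{or}\qquad|\mathbf x_j^{\rm T}(\mathbf u_t-\mathbf u)|\ge c_1\sqrt\ell .
$$

The probability that the first alternative holds for $k=\lceil\zeta^2s\rceil$ null predictors and some $A$ is at most
$$2^s\binom pk\big\{2n^{-(\sqrt{\lambda_0}+c_1)^2/2}\big\}^k\to0.$$

For the second alternative, fix the path and $k$ of its first additions. There are at most $e^{3\kappa\zeta s\ell}$ such choices. At its first addition, $\mathbf x_j$ is independent of $\mathbf y$, $\mathbf X_S$ and all columns used earlier. By successive conditioning, the probability that all $k$ additions satisfy the second alternative together with $\|\mathbf u_t-\mathbf u\|^2\le C_1\zeta$ is at most $\{2e^{-c_1^2\ell/(2C_1\zeta)}\}^k$. Taking $k$ to be a large constant times $\zeta^2s$ proves the claim.

We may assume that $\eta$ is small. Apply the claim with $\zeta=\eta,\eta/2,\dots,\eta/2^i$, and put $\eta_0=\eta/2^{i+3}$. Suppose that $f$ exceeds $\eta s$. For each $\zeta$, take the stretch from the last time $f\le\zeta s/2$ to the first time $f>\zeta s$, and cut it into pieces of $\lfloor\zeta s\rfloor$ moves. Weak additions raise $f$ by at most $\zeta s/8$ in total, and each piece contributes at most a further $C_0\zeta^2s$. The stretch therefore has at least $s/(8C_0)$ moves. Consecutive stretches share at most one move, so choosing $i>8C_0T$ gives a contradiction. □

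## 5 Illustration with equal effects

Let $b\equiv\rho$ and $\sigma^2=1-\rho$. Then $\Phi(x)=\log(1-\rho x)+\lambda x/r$ is strictly concave. Thus $x^*=1$, and the HPM is within $o(s)$ of the true model, when

$$
r\log\{1/(1-\rho)\}>\lambda. \tag{6}
$$

Put $q=r\rho/\lambda$, which is the limit of $n\rho/[s\{2\log(p/s)+\log g\}]$. If $q>1$, then $x_1=1$. If $q<1$, then $x_1=0$, and $\Phi$ is largest where $1-\rho x=q$. Theorems 1–3 now give the following.

**Corollary 1** *Assume (A1), (A2) with $b\equiv\rho$, (6), and $q\ne1$.*

*a. If $q>1$, then for each $\varepsilon>0$, the Gibbs sampler started at $\emptyset$ comes within $\varepsilon s$ of the HPM in $O(1)$ sweeps whp.*

*b. If $q<1$, then whp*
$$T_{\rm esc}=\exp\Big\{\frac n2\Big(\frac1q-1+\log q\Big)+o(n)\Big\}.$$
*Every local $\pi$-invariant chain started at $\emptyset$ needs at least this long, up to a factor $e^{o(n)}$, to come within $cs$ of the HPM.*

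*c. If $r\rho>\lambda_0$, then whp HD-DVS with $\tau=1/n$ comes within $o(s)$ of the HPM after $O(n^2p)$ evaluations of $D$. It returns the HPM exactly if also $g\ge n$ and $r\rho/(1-\rho)>(\sqrt\lambda+\sqrt2)^2$.*

For example, take $g=n$, $p=n^{3/2}$ and $\rho=0.9$, so that $\lambda_0=1$ and $\lambda=2$. Whenever $n\rho/(s\log n)$ tends to a limit in $(1,2)$, HD-DVS finds the exact HPM in polynomial time, while every local $\pi$-invariant chain started at $\emptyset$ needs exponential time.

For $g=n$, the HPM is not the true model. Indeed, by (4), the largest null gain at $S$ is $\{2\kappa+o(1)\}\ell$, which exceeds $\lambda\ell=(2\kappa-1)\ell$.

## 6 Concluding remarks

For independent Gaussian predictors under (A1)–(A3), we have determined when Gibbs sampling from the null model is fast, and we have shown that HD-DVS succeeds beyond that point. The gap is caused by the Occam factor of the g-prior. Taking $g=n^a$ with small $a$ narrows it, at the cost of changing the posterior. HD-DVS avoids it while keeping the default prior.

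The results have several limitations. First, condition (2) is shown to be sufficient for HD-DVS, but not necessary. Second, the exact exponent in Theorem 1b concerns escape from the first trap, so it is only a lower bound for the time to reach the HPM. Third, the lower bounds concern the stated initial laws and chains with the stated invariant distributions. They do not cover a sampler started from a good estimate, or the unadjusted shotgun search of Hans et al. (2007). Correlated predictors and mixtures of g-priors are left for future research.

## Appendix A: Proof of Theorem 1

Fix an integer $T$ and consider the first $Tp$ steps. Below the size cap, an update of $j$ includes it with odds $\exp[\{G_j(\gamma)-\Lambda_{|\gamma\setminus\{j\}|}\}/2]$.

*Step 1: few null predictors enter.* Fix a small $\eta$, and stop when $f$ first exceeds $\eta s$. Each step makes a deletion with probability at most $2s/p$, so whp there are at most $(6T+2)s$ moves. By Lemma 3c and (1), the expected number of weak additions is at most $n^{1-(\lambda-\lambda_1)/2+o(1)}=o(s)$. By Lemma 4, whp we never stop. Hence $f=o(s)$ throughout.

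Each step now selects an index that is exceptional in Lemma 3a with probability $o(s/p)$. Thus, for every fixed $\delta>0$, whp all but $o(s)$ updates of active predictors obey the following rules:

- Predictor $j$ is excluded if $r\,b(j/s)/V(\gamma)\le\lambda-\delta$.
- Predictor $j$ is included if $r\,b(j/s)/V(\gamma)\ge\lambda+\delta$ and $|\gamma|\ge s/(2\ell)$.

*Step 2: the sampler does not pass $x_1$.* Suppose that $x_1<1$. By (A3), there are points $x'>x_1$, arbitrarily close to $x_1$, with $rh(x')<\lambda$. While the model contains at most $\delta s$ members of $S\setminus S_{x'}$, we have $V\ge v(x')-2b(0)\delta$. For small $\delta$, the first rule then applies to all of $S\setminus S_{x'}$. Consequently, only $o(s)$ of these predictors enter.

*Step 3: the sampler reaches $x_1$.* Suppose that $x_1>0$, and fix $\bar x\in(0,x_1)$. By compactness, there is $\delta>0$ such that $\bar x+2\delta\le1$ and
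$$r\,b(x+2\delta)/v(x)\ge\lambda+2\delta\qquad(0\le x\le\bar x).$$

First consider a model of size $k\le s/\ell$. By Lemma 3a, at least $\delta s$ absent predictors have gain at least $(\lambda+\delta)\ell$. By (1), the size increases with probability at least
$$\frac{\delta}{2p}\min\{s,\ n^{\delta/3}(k+1)\}.$$
It decreases with probability at most $k/p$, which is smaller by a factor tending to infinity. Comparison with a biased random walk shows that each size is entered $O(1)$ times in expectation before size $s/\ell$ is reached. The expected time to reach that size is therefore $O(p/\ell+p\ell n^{-\delta/3})=o(p)$. The same comparison bounds the probability of later falling to $s/(2\ell)$ by $Tp\,2^{-s/(3\ell)}$. Hence, whp, $|\gamma|\ge s/(2\ell)$ at all times after the first sweep.

Now suppose that $V\le v(x)+o(1)$ from some such time onward, where $x\le\bar x$. This holds initially with $x=0$. The second rule applies to all of $S_{x+2\delta}$. After $T_0$ further sweeps, whp all but $\{e^{-T_0}+o(1)\}s$ of these predictors have been updated. From then on,
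$$V\le v(x+2\delta)+b(0)e^{-T_0}+o(1)\le v(x+\delta),$$
provided that $T_0$ is a large constant. After $\lfloor\bar x/\delta\rfloor+1$ such stages, at most $\{e^{-T_0}+o(1)\}s$ members of $S_{\bar x}$ are absent. Together with Steps 1 and 2 and Lemma 2a, this proves part a.

*Step 4: the escape time.* Note that $x_2<x^*$, and put $U=\{\gamma\in\mathcal G:V(\gamma)>v(x_2)\}$. Fix a small $\varepsilon$. Whp, the sampler stays in $U$ until time $Tp$ and is then at a model $\gamma$ within $\varepsilon s$ of $S_{x_1}$. By Lemma 2a, $D(\gamma)\le n\{\Phi(x_1)+C\varepsilon\}$.

Let $x^\dagger$ maximize $\Phi$ on $[x_1,x_2]$. To leave $U$, the sampler must visit the set $W$ of models with $|V-v(x^\dagger)|\le2b(0)/s$. By invariance, the chain started at $\gamma$ is in $W$ at any given time with probability at most $\pi(W)/\pi(\gamma)$. By Lemma 2b, this is at most $e^{-n(H/2-C\varepsilon)}$. A union bound over time proves the lower bound on $T_{\rm esc}$.

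For the upper bound, we use a standard fact about reversible chains (Lyons and Peres 2016, Chap. 2). If the kernel $P$ is given conductances $\pi(\gamma')P(\gamma',\gamma'')$, then the expected exit time from $U$, starting at $\gamma$, is at most $\pi(U)$ times the total resistance of any path from $\gamma$ to $U^c$.

For the Gibbs sampler, each conductance is at least $\min\{\pi(\gamma'),\pi(\gamma'')\}/(2p)$. Take a shortest path from $\gamma$ to $S_{x_1}$, and continue through the sets $S_x$ up to $x=x_2+\varepsilon$. Along this path, $D\le n\{\Phi(x_1)+H+C\varepsilon\}$. Lemma 2b with $I=[0,x_2]$ then bounds the expected exit time by $e^{n(H/2+C\varepsilon)}$. Apply Markov's inequality and let $\varepsilon\downarrow0$.

Finally, Lemma 2 gives $\pi(U)\le e^{-cn}$ and $V(\gamma_{\rm HPM})\to v(x^*)<v(x_2)$. Since $\beta_j^2\le2b(0)/s$, every model in $U$ omits at least $cs$ predictors of $\gamma_{\rm HPM}$. □

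## Appendix B: Proof of Theorem 2

On first leaving $U$, a local chain lands in
$$W=\{\gamma\in\mathcal G:v(x)-2b(0)d_n/s\le V(\gamma)\le v(x)\}.$$
By invariance, a chain started at $\emptyset$ is in $W$ at a given time with probability at most $\pi_\theta(W)/\pi_\theta(\emptyset)$. Since $D(\emptyset)=o(n)$, Lemma 2b proves part b.

For part a, we show that whp

$$
\pi_\theta(W)\le e^{-3cn}\pi_\theta(U)\qquad\text{for all }\theta\ge0. \tag{B1}
$$

Define the nondecreasing function
$$\psi(\theta)=\theta\log\{v(x_1)/v(x)\}-\lambda_0(x-x_1)/r.$$
Then $\psi(\lambda_0/\lambda)=-(\lambda_0/\lambda)\{\Phi(x)-\Phi(x_1)\}<0$. Choose $\theta_1\in(\lambda_0/\lambda,1)$ with $\psi(\theta_1)<0$. For $\theta\ge\theta_1$, (B1) follows from Lemma 2 by comparing $W$ with the single model $S_{x_1}\in U$.

For $\theta\le\theta_1$, we compare models of the same size $k$, so that the penalties cancel. A model in $W$ has active part $A$ with $|A|\ge xs-o(s)$. By Lemma 1 at $\theta_1$, the sum of $e^{-\theta L/2}$ over the models of size $k$ with active part $A$ is at most
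$$e^{o(n)}\binom{p-s}{k-|A|}v(x)^{-\theta n/2}.$$
The models of size $k$ with active part $S_{x_1}$ lie in $U$. Since adding predictors lowers $L$, their sum is at least
$$e^{-o(n)}\binom{p-s}{k-|S_{x_1}|}v(x_1)^{-\theta n/2}.$$
Consecutive binomial coefficients in this range have ratio at least $n^{\lambda_0/2-o(1)}$. The ratio of the two bounds is therefore at most $e^{n\psi(\theta_1)/2+o(n)}$. Summing over $A$ and $k$ proves (B1).

Started from $\pi_\theta(\cdot\mid U)$, the chain has law at most $\pi_\theta/\pi_\theta(U)$ at every time. A union bound over time gives the claim. For simulated tempering, (B1) passes to every mixture of the $\pi_\theta$. For parallel tempering with $m$ replicas, at the first exit all models are in $U\cup W$ and at least one is in $W$. Under the product measure, this event has mass at most $(1+e^{-3cn})^m-1$ relative to $U^m$, so the same argument applies. □

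## Appendix C: Proof of Theorem 3

### Part a

By (2), we may choose $\lambda_1<r\min_{[0,x^*]}h$. List the models visited, including those of the final check, as $\gamma_0=\emptyset,\gamma_1,\dots$. Every move is a best addition or a best deletion, and the list ends at size $K$. Fix $x\in(0,x^*)$, and let $t^*$ be the first time that the size is $\lfloor xs\rfloor$. We show that whp

$$
D(\gamma_t)=n\Phi(|\gamma_t|/s)+o(n)\qquad\text{uniformly in }t\le t^*. \tag{C1}
$$

*Step 1: null additions are strong.* Suppose that $t<t^*$ and $f(\gamma_t)\le\eta s$, with $\eta$ small. A null addition during local search is strong by (1).

For an addition during a check, write $V(\gamma_t)=v(x')+o(1)$ with $x'\le x$. Choose $\delta<x^*-x$ so that $r\,b(x'+\delta)/v(x')\ge\lambda_1+\delta$ for all such $x'$. Since $v(x')-v(x'+\delta)\ge\delta b(x^*)$, at least $c\delta s$ members of $S_{x'+\delta}$ are absent. By Lemma 3a, one of them has gain at least $\lambda_1\ell$. So does the best addition.

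*Step 2: $f(\gamma_t)=o(s)$ for $t\le t^*$.* Suppose that $f$ exceeds $\eta s$, where $\eta\le\bar\eta$. Consider the stretch from the last time $f\le\eta_0s$ to the first time $f>\eta s$. At each interior model of this stretch, Lemma 3b provides a deletion that lowers $D$ by at least $(\lambda-\lambda_1)\ell/2$. Local search cannot stop there, and each of its moves lowers $D$ by at least that amount.

By (5), $D=O(n)$ on models of size at most $2s$. The stretch therefore consists of at most $2s$ moves of one check and $O(s)$ moves of local search. This bound does not depend on $\eta_0$. By Step 1, none of the additions is weak. For small $\eta_0$, this contradicts Lemma 4.

*Step 3: the fit is nearly optimal for the size.* Put $E_t=R(\gamma_t)/n-v(|\gamma_t|/s)$. By Lemma 3a, $E_t\ge-o(1)$, and any one move changes $E_t$ by $o(1)$. Fix $\delta>0$. Call $t$ a *reset* if $|\gamma_t|\le\delta s$, or if no move lowers $D$ by more than $\delta\ell$.

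At a reset, $E_t\le C\delta$. This is clear in the first case. In the second, apart from $o(s)$ exceptions, Lemma 3a shows that $r\,b(j/s)/V$ is at least $\lambda-\delta-o(1)$ for included active predictors and at most $\lambda+\delta+o(1)$ for absent ones. Exchanging the included predictors for the largest ones thus lowers $V$ by at most $C\delta$.

Every check begins at a reset, so only $O(s/\delta)$ moves can occur without a reset. At any other time $t<t^*$, the size $k$ lies between $\delta s$ and $xs$. For each small fixed $\varepsilon$, at least $\varepsilon s-o(s)$ absent active predictors have index at most $k+\varepsilon s$. Likewise, at least $\varepsilon s-o(s)$ included active predictors have index at least $k-\varepsilon s$.

By Lemma 3a and the continuity of $b$, the best addition therefore lowers $R/n$ by at least $\{b(k/s)-o(1)\}/s$. The best deletion raises it by at most $\{b(k/s)+o(1)\}/s$. In both cases, $E_{t+1}\le E_t+o(1/s)$. Hence $E_t\le C\delta+o(1)$ for all $t\le t^*$, which proves (C1).

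The output satisfies $D(\hat\gamma)\le D(\gamma_{t^*})+\tau$. Let $x\uparrow x^*$ and apply Lemma 2a to obtain the two approximation claims. By (C1), a path along which $D$ decreases cannot cross the barrier after $x_1$, as stated after Theorem 3.

Finally, $D(\emptyset)-\min D=O(n)$, so there are $O(n/\tau)$ local search moves and successful checks. The total number of additions exceeds the number of deletions by $K$. Each scan of a neighborhood uses at most $p$ evaluations, which gives the stated cost.

### Part b

Call a model *stable* if no move lowers $D$ by more than $1/n$. For a small fixed $\eta$, let $N$ count the stable models with $|\gamma\triangle S|\le\eta s$. Whp, both $\hat\gamma$ and $\gamma_{\rm HPM}$ are counted. It therefore suffices to find an event $\mathcal E$, holding whp, such that

$$
E(N\mathbb I_{\mathcal E})\le1+o(1). \tag{C2}
$$

Constants below do not depend on $\eta$.

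Write $\gamma=A\cup F$, where $A=S\setminus B$ and $F\subset S^c$. Put $d=|B|$, $k=|F|$, $m=n-|A|-1$ and $\Lambda=\Lambda_{|A|}$. For $j\in F$, let $z_j$ be the inner product of $\mathbf x_j$ with the unit residual of $A$. Let $\mathbf w_j$ be the component of $\mathbf x_j$ orthogonal to $(\mathbf y,\mathbf X_A)$, and let $\boldsymbol\Gamma$ be the Gram matrix of the $\mathbf w_j$. Given $(\mathbf y,\mathbf X_A)$, the $z_j$ and $\mathbf w_j$ are independent standard Gaussian in dimensions $1$ and $m$.

Let $\mathcal E$ be the event on which Lemma 1a and (5) hold, $\max_j\|\mathbf x_j\|^2\le\{1+o(1)\}n$, and, for all $(B,F)$ under consideration,

$$
\tfrac n2\mathbf I\preceq\boldsymbol\Gamma\preceq2n\mathbf I,\qquad\|\mathbf z\|^2\le C(k+d)\ell. \tag{C3}
$$

The first bound in (C3) follows from Lemma 1a. The second follows from a chi-square tail bound and a union bound over $p^{k+d}$ choices.

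Since $g\ge n$, we have $G_j\le\tilde G_j\le(1+C/n)G_j$ on $\mathcal E$ for these models. Also, $\Lambda-Ck/s\le\Lambda_{|A|+k}\le\Lambda$. On $\mathcal E$, a stable model with unit residual $\mathbf u_\gamma$ therefore satisfies three conditions:

1. $|\mathbf x_j^{\rm T}\mathbf u_\gamma|^2\le\{\lambda+o(1)\}\ell$ for $j\in B$.
2. $\tilde G_j\le\Lambda+C\ell/n$ for null $j\notin F$.
3. $\tilde G_j\ge\Lambda-Ck\ell/n$ for $j\in F$.

Let $\Psi_m(t)=P(Y_m\ge t)$. For $t,t'$ of order $\ell$ and $m,m'=n-o(n)$, the density (4) gives

$$
\Psi_m(t)\le C\ell^{-1/2}e^{-mt/(2n)},\qquad\Big|\log\frac{\Psi_m(t)}{\Psi_{m'}(t')}\Big|\le C\Big(|t-t'|+\frac{\ell|m-m'|}n\Big). \tag{C4}
$$

Put $\alpha=\Psi_m(\Lambda)$ and $\mu=(p-s)\alpha$. Since $\Lambda(n-m)/n=O(1)$ and $e^{-\Lambda/2}\le Cs/(p\sqrt n)$,

$$
\mu\le C\sqrt n\,\ell^{-3/2}. \tag{C5}
$$

We bound the probabilities of the three conditions by integrating out $\mathbf X_B$, then the null columns outside $F$, and then $\mathbf X_F$.

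*Condition 1.* Given $\mathbf y$ and all columns outside $B$, the vector $\mathbf X_B^{\rm T}\mathbf u_\gamma$ is Gaussian. Its mean is $\boldsymbol\beta_B\sqrt{R(\gamma)}/V(A)$, and its covariance is $\mathbf I-\boldsymbol\beta_B\boldsymbol\beta_B^{\rm T}/V(A)\preceq\mathbf I$. By (5), we may restrict to $R(\gamma)\ge(1-C\eta)nV(A)$, and we have $V(A)\le\sigma^2+C\eta$.

By (3), for small $\eta$, condition 1 requires each coordinate to move toward zero by at least $(\sqrt2+c)\sqrt\ell$. The sum of these signed deviations is normal with variance at most $d$. The conditional probability is thus at most $n^{-(1+c)d}$.

*Condition 2.* Given $(\mathbf y,\mathbf X_\gamma)$, these gains are independent copies of $Y_{m-k}$. By (C4), the conditional probability is at most
$$\{1-\alpha e^{-C(k+1)\ell/n}\}^{p-s-k}.$$

*Condition 3.* The Sherman–Morrison formula gives $R(A\cup F)=R(A)/\{1+Q(F)\}$, where $Q(F)=\mathbf z^{\rm T}\boldsymbol\Gamma^{-1}\mathbf z$. Define $\xi_j=\Gamma_{jj}(\boldsymbol\Gamma^{-1}\mathbf z)_j$. Then
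$$Q(F)-Q(F\setminus\{j\})=\frac{(\boldsymbol\Gamma^{-1}\mathbf z)_j^2}{(\boldsymbol\Gamma^{-1})_{jj}}\le\frac{\xi_j^2}{\Gamma_{jj}}.$$
Condition 3 and (C3) therefore imply that, for all $j\in F$,

$$
n\log\Big(1+\frac{\xi_j^2}{\Gamma_{jj}}\Big)\ge\Lambda-\frac{Ck\ell}n,\qquad\frac n2\le\Gamma_{jj}\le2n,\qquad\|\boldsymbol\xi\|^2\le C(k+d)\ell. \tag{C6}
$$

Given the $\mathbf w_j$, we have $z_i=\xi_i+\sum_{j\ne i}\Gamma_{ij}\xi_j/\Gamma_{jj}$. The Jacobian of this map is $\det\boldsymbol\Gamma/\prod_j\Gamma_{jj}$, which is at most one by Hadamard's inequality. Expanding $\|\mathbf z\|^2$ and dropping a nonnegative square, we find that the conditional density of $\boldsymbol\xi$ is at most

$$
\phi_k(\boldsymbol\xi)\exp\Big(\sum_{i<j}\Omega_{ij}\,\hat{\mathbf w}_i^{\rm T}\hat{\mathbf w}_j\Big),\qquad\Omega_{ij}=-\xi_i\xi_j\frac{\Gamma_{ii}+\Gamma_{jj}}{\sqrt{\Gamma_{ii}\Gamma_{jj}}}.
$$

Here $\phi_k$ is the standard Gaussian density and $\hat{\mathbf w}_j=\mathbf w_j/\|\mathbf w_j\|$. Set $\Omega_{jj}=0$. Under (C6), $\|\boldsymbol\Omega\|_{\rm F}\le C\|\boldsymbol\xi\|^2\le C\eta n$.

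The directions $\hat{\mathbf w}_j$ are independent of the lengths, and (C6) involves only $\boldsymbol\xi$ and the lengths. We may thus average the density bound over the directions with $\boldsymbol\Omega$ fixed. Let the $\mathbf w_j'$ be independent $N_m(\mathbf 0,\mathbf I)$ vectors, and put $\nu=E\|\mathbf w_j'\|\sim\sqrt n$. Jensen's inequality, applied to their lengths, gives

$$
E\exp\Big(\sum_{i<j}\Omega_{ij}\hat{\mathbf w}_i^{\rm T}\hat{\mathbf w}_j\Big)\le E\exp\Big(\sum_{i<j}\frac{\Omega_{ij}}{\nu^2}\mathbf w_i'^{\rm T}\mathbf w_j'\Big)=\det\Big(\mathbf I-\frac{\boldsymbol\Omega}{\nu^2}\Big)^{-m/2}\le e^{C\|\boldsymbol\xi\|^4/n}.
$$

The last step uses $\operatorname{tr}\boldsymbol\Omega=0$ and $-\log(1-t)\le t+t^2$ for $|t|\le1/2$. What remains is an integral over independent standard normal $\xi_j$ and independent $\chi^2_m$ variables $\Gamma_{jj}$. By (C4), the probability of (C6) is at most
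$$\alpha^k\exp\{C(k^2+d^2)\ell^2/n\}.$$

*Summation.* For a given $B$, the contribution to (C2) is at most

$$
n^{-(1+c)d}e^{Cd^2\ell^2/n}\sum_{k\le\eta s}\frac{\mu^k}{k!}\,e^{Ck^2\ell^2/n}\{1-\alpha e^{-C(k+1)\ell/n}\}^{p-s-k}.
$$

Let $k_0=\sqrt n\,\ell^{-5/4}$. By (C5), the terms with $k\le k_0$ are at most $\{1+o(1)\}e^{-\mu}\mu^k/k!$, so they sum to at most $1+o(1)$.

Each term with $k>k_0$ is at most $\{(e\mu/k)e^{Ck\ell^2/n}\}^k$. The expression in braces is $o(1)$ for $k\le n/\ell^2$. For larger $k\le\eta s$, it is at most $n^{-1/2+C\eta+o(1)}$. These terms therefore sum to $o(1)$.

All these bounds are uniform in $B$. For small $\eta$, we have $e^{Cd^2\ell^2/n}\le n^{cd/2}$. Summing over $B$ gives
$$E(N\mathbb I_{\mathcal E})\le\{1+o(1)\}\sum_{d\ge0}s^dn^{-(1+c/2)d}=1+o(1).$$
This proves (C2). Hence $N=1$, and $\hat\gamma=\gamma_{\rm HPM}$, whp. □
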